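\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\usepackage{enumerate}

\newcommand{\hPi}{\hat{\Pi}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\pt}{\pi_{\mathit{thr}}}
\newcommand{\STA}{\hat{S}^{\mathit{stable}}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Consistency of Stability Selection: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency theorem of Meinshausen and B\"uhlmann says that, under a sparse eigenvalue condition, stability selection with the randomised Lasso discards all noise variables and keeps all variables with large coefficients. We give a one-page argument in which both assertions follow from one elementary error bound. It needs no control of the number of selected variables and no maximal eigenvalues. The first assertion is obtained at full strength, with better constants. The second is false as printed: we exhibit an admissible design for which no threshold separates signal from noise. Our argument gives both assertions after a single change, either to the order of the sparse eigenvalues or, if these are read as eigenvalues of Gram matrices, to the weakness parameter.
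\end{abstract}

\section{Introduction}

A selection method can be improved by running it on many perturbed problems and keeping the variables that it nearly always picks. This is the stability selection of \citet{mb}, referred to below as MB; numbers of their results refer to the arXiv text. MB give a bound on the expected number of false selections (their Theorem~1) and a consistency theorem for the randomised Lasso (their Theorem~2). The latter dispenses with the irrepresentable condition and accounts for most of their technical work. It is the subject of this paper.

The only proof known to us is the original one. It has five lemmas and rests on the main theorem of \citet{zh}, which bounds the size of the model selected by the Lasso. We show that the selected model need not be studied at all. If the relevant variables all receive the light penalty, the prediction error is small, whatever the other penalties are. A noise variable with the heavy penalty is then too weakly correlated with the residual to enter. The same error bound shows that large coefficients are not estimated as zero.

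We do not prove the theorem exactly as printed, because half of it is false. The heavy penalty prescribed by MB is so heavy that a relevant variable can be replaced by a large group of noise variables. We prove the true half under the original hypotheses, refute the other half, and prove the whole conclusion under either of two corrections.

\subsection{Preliminaries}

Consider the linear model
\[ Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal{N}\big(0,(\sigma^2/n)I_n\big), \]
with $\sigma>0$ and a fixed $n\times p$ design, $p\ge2$, whose columns $X_k$ have unit norm. The variance $\sigma^2/n$ is the one MB use in the proof of their Lemma~6 and in their simulations. Their model statement omits the factor $1/n$, without which their penalty level would be too small even for orthonormal designs. Write $S=\{k:\beta_k\ne0\}$, $s=|S|\ge1$, and $N$ for the complement of $S$.

Fix a weakness $\alpha\in(0,1]$ and $p_w\in(0,1)$. Independent weights $W_1,\ldots,W_p$ equal $\alpha$ with probability $p_w$ and $1$ otherwise. The randomised Lasso $\hb$ is a minimiser of
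\[ \|Y-Xb\|_2^2+\lambda\sum_{k=1}^p |b_k|/W_k . \]
Nothing below depends on which minimiser is taken. The residual $R=Y-X\hb$ satisfies the optimality conditions
\begin{equation}\label{kkt}
|X_k^TR|\le\frac{\lambda}{2W_k}\quad\mbox{for all }k,\qquad
X_k^TR=\frac{\lambda\,\mathrm{sign}(\hb_k)}{2W_k}\quad\mbox{if }\hb_k\ne0 .
\end{equation}
Given a sequence $a_n\to\infty$, the only event for the noise that we use is
\[ \Omega_A=\{\|X^T\varepsilon\|_\infty\le\eta\},\qquad \eta=2\sigma\sqrt{\log(p\vee a_n)/n}. \]

\subsection{Outline}

Section~\ref{sec.stable} briefly treats the bound on false selections. Section~\ref{sec.cons}, which is independent of it, contains the consistency results, their relation to earlier work and the counterexamples. Section~\ref{sec.disc} is a discussion, and all proofs are in the Appendix.

\section{Stability selection}\label{sec.stable}

In this section only, the data are i.i.d.\ and $\hat S^\lambda(I)$, $\lambda\in\Lambda$, is the output of an arbitrary selection method on a random subsample $I$ of size $\lfloor n/2\rfloor$. A variable $k$ is stable if, for some $\lambda\in\Lambda$, the probability of $k\in\hat S^\lambda(I)$ given the data is at least $\pt$. Let $V$ count the stable variables in $N$. Put $\hat S^\Lambda=\cup_{\lambda\in\Lambda}\hat S^\lambda$, $\theta_k=P(k\in\hat S^\Lambda(I))$ and $q_\Lambda=\sum_k\theta_k$.

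\begin{theorem}[Error control; MB]\label{theo:error}
For $\pt\in(1/2,1)$ we have $(2\pt-1)E(V)\le\sum_{k\in N}\theta_k^2$. If the indicators of $k\in\hat S^\Lambda$, $k\in N$, are exchangeable, and the mean of $\theta_k$ over $S$ is at least its mean over $N$, then
\[ E(V)\le\frac{q_\Lambda^2}{(2\pt-1)\,p}. \]
\end{theorem}

We include this for completeness. The proof in Section~\ref{app.error} condenses the sample splitting argument of MB and \citet{ss} into one display, and we claim no new idea for it.

\begin{remark}
MB state the two hypotheses for each $\hat S^\lambda$ but apply them to $\hat S^\Lambda$, as we do. The distinction matters. Let $n=2$, $\Lambda=\mathbb{N}$ and $1\in N$, and let each observation consist of independent Bernoulli$(1/p)$ variables $\xi_\lambda$, $\lambda\in\Lambda$, and $\zeta_2,\ldots,\zeta_p$. From one observation, select variable $1$ if $\xi_\lambda=1$ and variable $k\ge2$ if $\zeta_k=1$. Both hypotheses hold for each $\lambda$ and $q_\Lambda<2$, yet $V\ge1$ almost surely, however large $p$ is.
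\end{remark}

\section{Consistent variable selection}\label{sec.cons}

As in Theorem~2 of MB, selection probabilities now refer to the weights alone:
\[ \hPi_k^\lambda=P_W(\hb_k\ne0),\qquad \STA_\lambda=\{k:\hPi^\lambda_k\ge\pt\}. \]

\subsection{Randomised Lasso}

\begin{definition}[Minimal sparse eigenvalue]
For $m\ge1$, let $\psi(m)$ be the minimum of $\|Xv\|_2^2/\|v\|_2^2$ over all $v\ne0$ with at most $\lceil m\rceil$ non-zero entries.
\end{definition}

The quantities $\phi_{\min}(m)$ and $\phi_{\max}(m)$ of MB can be read in two ways. Their displayed definition makes them the extremes of $\|Xv\|_2/\|v\|_2$ over such $v$; we call this the \emph{singular value reading}. Their name, and their use in Lemmas~4 and~5 of MB, make them the extremes of the squared ratio; this is the \emph{eigenvalue reading}. Our statements cover both readings unless we say otherwise. In both,
\begin{equation}\label{readings}
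\phi_{\min}^2\le\psi\le\phi_{\min}\le1\le\phi_{\max}.
\end{equation}

\begin{assum}[Sparse eigenvalues of order $m$]\label{ass}
With constants $C>1$ and $\kappa\ge9$,
\[ \phi_{\max}(m)/\phi_{\min}^{3/2}(m)<\sqrt C/\kappa . \]
\end{assum}

MB take $p>10$ and $s\ge7$, impose Assumption~\ref{ass} at order $Cs^2$, and set
\begin{equation}\label{alpha}
\alpha^2=\nu\,\frac{\phi_{\min}(Cs^2)}{Cs^2},\qquad (7/\kappa)^2<\nu<1/\sqrt2 .
\end{equation}
They assert that for some $\delta\in(0,1)$, with probability at least $1-5/(p\vee a_n)$, all $\pt\in[1-\delta,1)$ and all $\lambda\ge\lambda_{\min}=(\sqrt{2C}\,s+1)\eta$ satisfy
\begin{align}
N\cap\STA_\lambda&=\emptyset,\label{neg}\\
\{k:|\beta_k|>0.3\,(Cs)^{3/2}\lambda\}&\subseteq\STA_\lambda.\label{pos}
\end{align}
Our main result gives a range of $\alpha$ for each of these two conclusions.

\begin{theorem}\label{theo:main}
Suppose that $\psi=\psi(m)$ satisfies $m\psi\ge9s$. Then $P(\Omega_A)\ge1-1/(p\vee a_n)$, and on $\Omega_A$ the following hold for all $\lambda\ge40\eta$.
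\begin{enumerate}[(a)]
\item If $\alpha^2\le\psi/(9s)$, then $\hPi_k^\lambda\le1-p_w(1-p_w)^s$ for every $k\in N$.
\item If $\alpha^2\ge9s/(m\psi)$, then $\hPi_k^\lambda=1$ for every $k$ with $|\beta_k|>2\lambda\sqrt s/(\alpha\psi)$.
\end{enumerate}
\end{theorem}

Substituting the parameters of MB gives the next statement.

\begin{corollary}\label{cor}
Let $s\ge7$ and $\delta=p_w(1-p_w)^s/2$. On $\Omega_A$, for all $\pt\in[1-\delta,1)$ and $\lambda\ge\lambda_{\min}$:
\begin{enumerate}[(i)]
\item Under the hypotheses of MB, (\ref{neg}) holds.
\item If $\alpha$ is given by (\ref{alpha}) and Assumption~\ref{ass} holds at order $C^2s^3$, then (\ref{neg}) and (\ref{pos}) hold.
\item If $\alpha^2=(Cs^2)^{-1/2}$ and $\psi(Cs^2)\ge9/\sqrt C$, then (\ref{neg}) and (\ref{pos}) hold. In the eigenvalue reading, this condition on $\psi$ follows from Assumption~\ref{ass} at the original order $Cs^2$.
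\end{enumerate}
\end{corollary}

\begin{remark}
In cases (ii) and (iii), if every non-zero $|\beta_k|$ exceeds $0.3(Cs)^{3/2}\lambda$, then $P(\STA_\lambda=S)\ge1-1/(p\vee a_n)\to1$. This is consistency without the irrepresentable condition. Compared with MB, the failure probability is five times smaller, and the exponent in $\delta$ is $s$ instead of $Cs^2$.
\end{remark}

\paragraph{Relation to other work.}
The idea of excluding a noise variable on an event where it carries the heavy penalty belongs to MB. Their event also requires the light penalty on a data-dependent set of selected variables. They therefore need the theorem of \citet{zh} to bound the size of that set, eigenvalue bounds for the reweighted design, a monotonicity property of the set in the weights, and a $\chi^2$ bound uniform over sparse projections. Our event involves $s+1$ fixed weights, and all four steps disappear.

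The two tools that we use instead are known, and we prove both in full. Lemma~\ref{lem:transfer} is Maurey's empirical method, in a slightly weakened form of the transfer principle of \citet[Lemma~5.1]{ol}; see also \citet[Lemma~2.7]{lm}. Lemma~\ref{lem:error} is the usual cone argument for the Lasso \citep{brt}. For the weighted Lasso, \citet[Section~6.1]{gbz} give such bounds and combine them with the optimality conditions to control false positives. Our contribution is the reduction of the consistency theorem to these tools, together with its correction. \citet{ly} restate the theorem and build on it, and \citet{nzm} exclude correlated noise variables by a different perturbation. We know of no earlier counterexample.

\subsection{Examples}

The first example shows that (\ref{pos}) does not follow from the hypotheses of MB, and that another choice of threshold would not help.

\begin{proposition}\label{prop1}
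For every $\kappa\ge9$ and $p_w\in(0,1)$ there are $C$, $p>10$ and, for each $n\ge p$, a design with $S=\{1,\ldots,7\}$ that satisfies Assumption~\ref{ass} at order $Cs^2$ and has the following property. If $\alpha$ is given by (\ref{alpha}), $\lambda\ge\lambda_{\min}$ and $\min_{k\in S}\beta_k>\lambda/\alpha$, then on $\Omega_A$
\[ \hPi_1^\lambda<1-p_w+p_w^3\le\hPi_8^\lambda . \]
\end{proposition}

Thus the noise variable $8$ is selected more often than variable $1$, however large $\beta_1$ is. The original proof fails between Lemmas~3 and~4 of MB. The former bounds a ratio of singular values, which reweighting can inflate by $1/\alpha$. The latter passes this bound to \citet{zh}, whose condition (2.13) concerns eigenvalues, for which the inflation is $1/\alpha^2$.

The second example explains why the last sentence of Corollary~\ref{cor} is restricted to the eigenvalue reading.

\begin{proposition}\label{prop2}
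Fix $\kappa\ge9$ and $p_w\in(0,1)$. For all large integers $C$ there is a design with $s=7$ and $\psi(Cs^2)\ge2/(189\sqrt C)$ that satisfies Assumption~\ref{ass} at order $Cs^2$ in the singular value reading and has the following property. For every $\alpha\in(0,1]$ and $\lambda\ge\lambda_{\min}$ there is a $\beta$ for which, on $\Omega_A$, (\ref{neg}) or (\ref{pos}) fails for all $\pt$ close enough to $1$.
\end{proposition}

In particular, the dependence on $C$ in the condition $\psi(Cs^2)\ge9/\sqrt C$ cannot be improved by any choice of weakness.

\section{Discussion}\label{sec.disc}

The qualitative message of MB stands: random penalties give consistent selection under sparse eigenvalue conditions alone. The weakness must be small enough to shut out noise variables and large enough that relevant variables are not replaced. Both requirements are met when
\[ \frac{9s}{m\,\psi(m)}\;\le\;\alpha^2\;\le\;\frac{\psi(m)}{9s}. \]
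Whenever this interval is non-empty it contains $m^{-1/2}$, the geometric mean of its endpoints. With $m=Cs^2$, the choice (\ref{alpha}) is less than $1/m$ and lies below the interval.

\section{Appendix}

\subsection{Proof of Theorem \ref{theo:error}}\label{app.error}

Run the method on two disjoint random subsamples of size $\lfloor n/2\rfloor$, with independent internal randomness. Let $A$ and $B$ indicate whether $k\in\hat S^\Lambda$ in the two runs. They are independent with mean $\theta_k$. On the event $G$ that $k$ is stable, which is determined by the data, each has conditional mean at least $\pt$ given the data. Hence
\[ \theta_k^2=E(AB)\ge E\{1_G\,(A+B-1)\}\ge(2\pt-1)P(G). \]
Sum over $k\in N$. Under the two further hypotheses, $\theta_k$ is constant on $N$ and at most the overall mean $q_\Lambda/p$. \done

\subsection{Proof of Theorem \ref{theo:main}}

Lemma~\ref{lem:transfer} extends the sparse eigenvalue bound to all vectors, and Lemma~\ref{lem:error} turns it into an error bound that involves the weights only on $S$. Each part of the theorem is one application of that bound.

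\begin{lemma}\label{lem:transfer}
For all $h\in\mathbb{R}^p$, \ $\psi\|h\|_2^2\le\|Xh\|_2^2+\|h\|_1^2/m$.
\end{lemma}

\pf Let $h\ne0$, and let $U$ equal $\|h\|_1\,\mathrm{sign}(h_j)\,e_j$ with probability $|h_j|/\|h\|_1$, where $e_j$ is the $j$th coordinate vector. Then $E(U)=h$ and $\|XU\|_2=\|h\|_1$. The average $v$ of $\lceil m\rceil$ independent copies of $U$ has at most $\lceil m\rceil$ non-zero entries, so
\[ \psi\|h\|_2^2\le\psi\,E\|v\|_2^2\le E\|Xv\|_2^2=\|Xh\|_2^2+\frac{\|h\|_1^2-\|Xh\|_2^2}{\lceil m\rceil}, \]
and the claim follows. \done

\begin{lemma}\label{lem:error}
Suppose that $\|X^T\varepsilon\|_\infty\le\lambda/40$ and that $w=\min_{j\in S}W_j$ satisfies $w^2\ge9s/(m\psi)$. Then $h=\hb-\beta$ satisfies
\[ \|h\|_2\le\frac{2\lambda\sqrt s}{w\psi},\qquad \|Xh\|_2\le\frac{\lambda}{w}\sqrt{\frac{2s}{\psi}} . \]
\end{lemma}

\pf We have $Xh=\varepsilon-R$ and $h_N=\hb_N$, so (\ref{kkt}) gives
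\[ \|Xh\|_2^2=h^TX^T\varepsilon-h^TX^TR\le\frac{\lambda}{40}\|h\|_1-\frac\lambda2\|h_N\|_1+\frac{\lambda}{2w}\|h_S\|_1 . \]
Since $\|h_N\|_1=\|h\|_1-\|h_S\|_1$, $w\le1$ and $\|h_S\|_1\le\sqrt s\|h\|_2$, this yields
\begin{equation}\label{basic}
\|Xh\|_2^2+\frac{19}{40}\lambda\|h\|_1\le\frac{\lambda\sqrt s}{w}\|h\|_2 .
\end{equation}
As $(40/19)^2<9/2$, we get $\|h\|_1^2\le9s\|h\|_2^2/(2w^2)\le m\psi\|h\|_2^2/2$. By Lemma~\ref{lem:transfer} and (\ref{basic}),
\[ \frac\psi2\|h\|_2^2\le\|Xh\|_2^2\le\frac{\lambda\sqrt s}{w}\|h\|_2 , \]
which gives both bounds. \done

We now prove the theorem. Each $X_k^T\varepsilon$ is $\mathcal{N}(0,\sigma^2/n)$, so $P(\Omega_A^c)\le p\exp\{-n\eta^2/(2\sigma^2)\}\le1/(p\vee a_n)$. On $\Omega_A$, the noise condition of Lemma~\ref{lem:error} holds for all $\lambda\ge40\eta$.

(a) Let $k\in N$. With probability $p_w(1-p_w)^s$, we have $W_k=\alpha$ and $W_j=1$ for all $j\in S$. Lemma~\ref{lem:error} then applies with $w=1$, and since $s/\psi\ge1$,
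\[ |X_k^TR|\le|X_k^T\varepsilon|+\|Xh\|_2\le\frac{\lambda}{40}+\lambda\sqrt{\frac{2s}{\psi}}<\frac{3\lambda}{2}\sqrt{\frac s\psi}\le\frac{\lambda}{2\alpha}. \]
By (\ref{kkt}), $\hb_k=0$.

(b) For every realisation of the weights, Lemma~\ref{lem:error} applies with $w\ge\alpha$. Hence $|\hb_k-\beta_k|\le2\lambda\sqrt s/(\alpha\psi)<|\beta_k|$, and $\hb_k\ne0$. \done

\subsection{Proof of Corollary \ref{cor}}

By (\ref{readings}), Assumption~\ref{ass} at order $m$ implies
\begin{equation}\label{conseq}
C\psi(m)\ge C\phi_{\min}^3(m)>\kappa^2\ge81 .
\end{equation}
In all three cases $C\ge81$, so $\lambda_{\min}\ge40\eta$. Theorem~\ref{theo:main}(a) gives (\ref{neg}) by the choice of $\delta$, and (b) gives (\ref{pos}) if $2\sqrt s/(\alpha\psi)\le0.3(Cs)^{3/2}$. It remains to check the conditions.

(i) Take $m=Cs^2$. By (\ref{conseq}), $m\psi\ge9s$ and $\alpha^2\le1/(Cs^2)\le\psi/(9s)$.

(ii) Take $m=C^2s^3$. The inequalities in (i) still hold. Since $\phi_{\min}$ is non-increasing, (\ref{readings}), (\ref{alpha}) and (\ref{conseq}) give
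\[ \alpha^2\psi\ge\frac{49\,\phi_{\min}^3(m)}{\kappa^2Cs^2}\ge\frac{49}{C^2s^2}=\frac{49s}{m}. \]
So (b) applies, and $\sqrt\psi\ge9/\sqrt C$ gives $2\sqrt s/(\alpha\psi)\le(2/63)(Cs)^{3/2}$.

(iii) Take $m=Cs^2$. The hypothesis reads $\psi\sqrt m\ge9s$. It implies $m\psi\ge9s$, and for $\alpha^2=m^{-1/2}$ it is exactly the condition in both (a) and (b). Moreover $2\sqrt s/(\alpha\psi)\le(2/9)C^{3/4}s$. In the eigenvalue reading, (\ref{conseq}) gives $C\psi^2\ge C\psi^3>81$. \done

\subsection{Proof of Proposition \ref{prop1}}

\emph{The design.} Take an integer $C>(81\kappa)^2$ and put $m=49C$. Choose $L$ with $\{1-(1-p_w)^{2m}\}^L<p_w^2$. Let $X_1,\ldots,X_7,e$ be orthonormal and, as in the simulated example of MB, set
\[ X_8=0.6\,(X_2+X_3)+z,\qquad z=\sqrt{0.28}\;e . \]
The other variables form groups $G_1,\ldots,G_L$ of size $2m$, with
\[ X_j=m^{-1/2}X_1+(1-1/m)^{1/2}v_j . \]
Within a group, the $v_j$ are the vertices of a regular simplex: unit vectors with inner products $-1/(2m-1)$ and sum zero. They are orthogonal to $X_1,\ldots,X_7,e$ and to the $v_j$ of other groups. Any $n\ge p=8+2mL$ accommodates these vectors. For every group,
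\begin{equation}\label{average}
X_1=\sqrt m\cdot\frac1{2m}\sum_{j\in G_l}X_j .
\end{equation}

\emph{Sparse eigenvalues.} Let $c$ be a vector of coefficients on $G_1\cup\dots\cup G_L$ with at most $m$ non-zero entries, and let $b\in\mathbb{R}$. Then $\|bX_1+\sum_jc_jX_j\|_2^2=(b+t)^2+Q$, where
\[ t=\frac1{\sqrt m}\sum_jc_j,\qquad
Q=\frac{1-1/m}{2m-1}\Big\{2m\|c\|_2^2-\sum_l\Big(\sum_{j\in G_l}c_j\Big)^2\Big\}. \]
By Cauchy--Schwarz, $t^2\le\|c\|_2^2$ and $\|c\|_2^2/3\le Q\le\|c\|_2^2$. Therefore
\[ (b+t)^2+Q\le3(b^2+\|c\|_2^2),\qquad b^2+\|c\|_2^2\le2(b+t)^2+3\|c\|_2^2\le9\{(b+t)^2+Q\}. \]
The columns $X_2,\ldots,X_8$ are orthogonal to all others, and their Gram matrix has eigenvalues $1$ and $1\pm0.6\sqrt2$. Thus $\|Xv\|_2^2/\|v\|_2^2\in[1/9,3]$ for all $m$-sparse $v\ne0$. In either reading, the ratio in Assumption~\ref{ass} is at most $81<\sqrt C/\kappa$.

\emph{Variable 1.} Suppose that $W_1=\alpha$ and that some group has all weights equal to $1$. This has probability greater than $p_w(1-p_w^2)$. By (\ref{kkt}) and (\ref{average}), $|X_1^TR|\le\sqrt m\,\lambda/2$, which is less than $\lambda/(2\alpha)$ by (\ref{alpha}). So $\hb_1=0$, and $\hPi_1^\lambda<1-p_w+p_w^3$.

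\emph{Variable 8.} On $\Omega_A$ we have $\|X^T\varepsilon\|_\infty\le\lambda/40$. Suppose that $\hb_8=0$. For $j=2,3$ we then have $\hb_j=\beta_j+X_j^T\varepsilon-X_j^TR>0$, so $X_j^TR=\lambda/(2W_j)$. Also $z^TR=z^T\varepsilon\ge-2.2\,\lambda/40$. Hence
\[ X_8^TR\ge\frac\lambda2\Big(\frac{0.6}{W_2}+\frac{0.6}{W_3}-0.11\Big). \]
This contradicts (\ref{kkt}) if $W_8=1$ or if $W_2=W_3=W_8=\alpha$. So $\hPi_8^\lambda\ge1-p_w+p_w^3$. \done

\subsection{Proof of Proposition \ref{prop2}}

Start from the preceding design, write $u_1,u_2$ for its first two columns, and put $a^2=1/(3\sqrt m)$. Delete $X_6$ and $X_7$. For $i=1,2$, replace the column $u_i$ by the two columns
\[ X_i^\pm=a\,u_i\pm\sqrt{1-a^2}\,u_i', \]
where $u_1',u_2'$ are orthonormal and orthogonal to the earlier vectors. Give the seven columns $X_1^\pm,X_2^\pm,X_3,X_4,X_5$ a common coefficient $B>0.3(Cs)^{3/2}\lambda$.

Coefficients $b_\pm$ on $X_i^\pm$ amount to coefficients $a(b_++b_-)$ on $u_i$ and $\sqrt{1-a^2}(b_+-b_-)$ on $u_i'$. This map multiplies squared norms by a factor in $[2a^2,2]$. So $\|Xv\|_2^2/\|v\|_2^2\in[2a^2/9,6]$ for $m$-sparse $v\ne0$, and $2a^2/9=2/(189\sqrt C)$. In the singular value reading the ratio in Assumption~\ref{ass} is $O(C^{3/8})$, and the assumption holds for large $C$. Since $2a<1/(a\sqrt m)$, the following two cases cover every $\alpha$.

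\emph{Case $\alpha<1/(a\sqrt m)$.} Suppose that both $X_1^\pm$ have weight $\alpha$ and that all of $G_1$ has weight $1$. Let $\hb_\pm$ be the estimated coefficients of $X_1^\pm$. By (\ref{average}), $|(X_1^++X_1^-)^TR|=2a|u_1^TR|\le a\sqrt m\,\lambda<\lambda/\alpha$, so $\hb_+$ and $\hb_-$ are not both positive or both negative. If they had opposite signs, say $\hb_+>0>\hb_-$, then
\[ \lambda/\alpha=(X_1^+-X_1^-)^TR=(X_1^+-X_1^-)^T\varepsilon-2(1-a^2)(\hb_+-\hb_-)\le\lambda/20, \]
which is impossible. So one of them vanishes. One of the two selection probabilities is therefore at most $1-p_w^2(1-p_w)^{2m}/2$, and (\ref{pos}) fails for all larger thresholds.

\emph{Case $\alpha>2a$.} Take any weights and suppose that $\hb_8=0$. The columns $X_2^\pm,X_3$ are linearly independent and orthogonal to all others except $X_8$. By (\ref{kkt}), their estimation errors are bounded on $\Omega_A$ uniformly in $B$, so their estimates are positive for large $B$. Thus $u_2^TR\ge\lambda/(2a)$ and $X_3^TR\ge\lambda/2$. Since $z^TR=z^T\varepsilon\ge-(1.6+0.6/a)\lambda/40$,
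\[ X_8^TR\ge\frac\lambda2\Big(\frac{0.57}{a}+0.52\Big)>\frac{\lambda}{2\alpha}, \]
contradicting (\ref{kkt}). Hence $\hPi_8^\lambda=1$, and (\ref{neg}) fails for every threshold. \done

\end{document}
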